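\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wbar}{\bar{w}^{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}

\title{Thinking Without the Ball: A Short Proof that Gradient Descent Learns Generalized Linear Models Optimally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amir, Livni and Srebro proved that early stopped Gradient Descent (GD), with no projection and no regularizer, learns convex Lipschitz generalized linear models to accuracy $\varepsilon$ from $\tilde O(1/\varepsilon^2)$ examples in $\tilde O(1/\varepsilon^2)$ iterations. Their proof confines GD to a distribution-dependent ball by coupling it with GD on the population risk. We give a shorter, self-contained proof that needs no such ball, no coupling and no concentration inequality. By applying the textbook GD inequality to the best iterate, we show that on every sample the averaged iterate approximately minimizes a ridge-penalized training error, even for nonsmooth losses. One Rademacher calculation then gives the theorem for every learning rate, number of iterations and comparator, with explicit constants and without logarithmic factors.
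\end{abstract}

\section{Introduction}\label{sec:intro}

Stopping an optimization method early is a familiar substitute for regularizing its objective. Even in convex problems, though, it is not obvious when the substitution works. In general stochastic convex optimization, full-batch gradient descent (GD) needs $\Theta(1/\varepsilon^4)$ iterations to reach excess risk $\varepsilon$ \citep{bassily2020,amir2021}, although $O(1/\varepsilon^2)$ iterations bring the training error to that accuracy. \citet{als2022} showed that for generalized linear models (GLMs), such as linear prediction with the hinge loss, $\tilde O(1/\varepsilon^2)$ iterations and examples suffice.

What makes their result difficult? GLMs enjoy uniform convergence on bounded sets, but unprojected GD need not stay in a small one. With $n$ examples and the natural tuning, its output can have norm of order $\sqrt n$, and at that radius the uniform convergence bound is of constant order. \citeauthor{als2022} overcome this by locating the output near the trajectory of GD on the population risk. Here we show that the output does not have to be located at all.

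\paragraph{Our main result}
We give a new proof of the main theorem of \citet[Theorem~3.1]{als2022}, in its full generality and with the logarithmic factors removed. The proof rests on one deterministic fact: \emph{GD can travel far only by lowering the training error in proportion to the squared distance traveled}. The generalization gap of a GLM grows only linearly with that distance, so the gain in training error covers it.

\paragraph{Coupling vs Penalization}
The original argument introduces a second GD trajectory and bounds its distance from the first by a recursion in the style of \citet{bassily2020}. It controls the recursion with a vector concentration inequality and a union bound over time. It then applies symmetrization and contraction in a shifted ball, and separately bounds the contribution of the event that GD leaves this ball. Of these steps we keep only symmetrization and contraction. The rest is replaced by two more uses of the telescoping inequality that both proofs already need for the optimization error.

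\paragraph{Context and Related Work}
The closest precedent for our deterministic step concerns smooth objectives. \citet[Corollary~1]{paik2025} show that if $F$ is convex and $\beta$-smooth and $\eta\le1/\beta$, then the last iterate of GD from the origin satisfies
\[
F(w_T)+\frac{\norm{w_T}^2}{4\eta T}\le \min_u\Big\{F(u)+\frac{\norm{u}^2}{\eta T}\Big\},
\]
and they use inequalities of this kind to obtain risk bounds. The underlying idea, to retain the final distance term in the usual analysis of GD, appears earlier in \citet{ji2019}, \citet{telgarsky2022} and \citet{wu2025}. The proof of the displayed inequality uses that every step decreases $F$, which is false without smoothness, and it does not address the averaged iterate. We handle both points by taking the best iterate as a comparator. Using iterates as comparators is a known device in last-iterate analysis \citep{shamir2013}, and what it yields here resembles the self-contractedness of descent methods \citep{bohm2020}.

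The statistical step is not new. It is a Rademacher bound with a penalty inside the supremum, as in \citet{meir2003}, and is related to the offset complexities of \citet{liang2015}. \citet{vaskevicius2020} connected offset complexities to early stopping, for the squared loss and a stopping time that depends on the data and the comparator. Among other analyses of unprojected methods with nonsmooth losses, \citet{lin2016} obtain the slower rate $n^{-1/3}$ in the absence of variance conditions. \citet{telgarsky2022} couples the iterates with a projected sequence, and requires the comparator to have risk close to the global infimum.

\section{Problem Setup and Background}\label{sec:setup}

We use the setting and notation of \citet{als2022}. A loss $f(w;z)$ is convex and $L$-Lipschitz in $w\in\R^d$, with respect to the Euclidean norm. The learner receives a sample $S=(z_1,\ldots,z_n)$ drawn i.i.d.\ from a distribution $D$. The population risk and the empirical risk are
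\[
F_D(w)=\E_{z\sim D}[f(w;z)],\qquad F_S(w)=\frac1n\sum_{i=1}^n f(w;z_i).
\]
We write $\W^B=\{w\in\R^d:\norm{w}\le B\}$.

\subsection{Unprojected Gradient Descent}

Given a learning rate $\eta>0$ and a number of iterations $T\ge1$, GD computes
\begin{equation}\label{eq:gd}
w^S_0=0,\qquad w^S_{t+1}=w^S_t-\eta\nabla F_S(w^S_t),\qquad \wbar=\frac1T\sum_{t=1}^T w^S_t,
\end{equation}
and returns $\wbar$. Here $\nabla F_S$ is any measurable choice of subgradient. Its norm is at most $L$.

\subsection{Generalized Linear Models}

In a GLM the examples are pairs $z=(x,y)$, and
\begin{equation}\label{eq:glm}
f(w;z)=\ell(w\cdot\phi(x),y),
\end{equation}
where $\ell(\cdot,y)$ is convex and $L$-Lipschitz for each $y$, and $\norm{\phi(x)}\le1$ for each $x$. As in \citet{als2022}, $\ell(0,y)$ is bounded. We use this only to ensure that expectations exist.

\paragraph{Penalized Uniform Convergence.}
On $\W^B$, the expected supremum of $F_D-F_S$ is at most $2LB/\sqrt n$ \citep{bartlett2002}. The same argument works if the constraint on the norm is replaced by a penalty.

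\begin{lemma}\label{lem:uc}
For every GLM, every distribution $D$ and every $\lambda>0$,
\[
\E_{S\sim D^n}\Big[\sup_{w\in\R^d}\big\{F_D(w)-F_S(w)-\lambda\norm{w}^2\big\}\Big]\le\frac{L^2}{\lambda n}.
\]
\end{lemma}

Appendix~\ref{apx:uc} gives the full proof, including the contraction step.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $f$ be a GLM loss as in Eq.~\eqref{eq:glm}, and let $D$ be any distribution. For all $\eta>0$, $T\ge 1$, $n\ge1$ and $u\in\R^d$, the output of GD satisfies
\[
\E_{S\sim D^n}\big[F_D(\wbar)\big]\le F_D(u)+\frac{34\,\eta L^2T}{n}+3\eta L^2+\frac{\norm{u}^2}{\eta T}.
\]
In particular, $\eta=1/(L\sqrt T)$ and $T=n$ give
\[
\E_{S\sim D^n}\big[F_D(\wbar)\big]\le\inf_{u\in\R^d}\Big\{F_D(u)+\frac{L(\norm{u}^2+37)}{\sqrt n}\Big\}.
\]
\end{theorem}

\citet[Theorem~3.1]{als2022} bound the expected excess risk over $\W^B$ by
\[
\tilde O\bigg(\frac{\eta L^2T}{n}+\frac{\eta L^2\sqrt T}{\sqrt n}+\eta L^2+\frac{B^2}{\eta T}\bigg).
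\]
Taking $u$ to minimize $F_D$ over $\W^B$ in Theorem~\ref{thm:main} gives this bound with $O$ in place of $\tilde O$. (The second term is redundant, since it is at most the average of the first and third.) If $B>0$ is known, then $\eta=B/(L\sqrt n)$ and $T=n$ give excess risk at most $38LB/\sqrt n$.

Everything we need to know about the algorithm is contained in the next statement. It involves neither randomness nor the GLM structure.

\begin{theorem}\label{thm:ridge}
Fix any sample $S$ for which $F_S$ is convex and $L$-Lipschitz. For all $\eta>0$, $T\ge1$ and $u\in\R^d$,
\[
F_S(\wbar)+\frac{\norm{\wbar}^2}{34\,\eta T}\le F_S(u)+\frac{\norm{u}^2}{\eta T}+3\eta L^2.
\]
\end{theorem}

Without the second term on the left, this is the usual optimization guarantee for GD, up to constants. That extra term supplies the penalty in Lemma~\ref{lem:uc}. Both theorems are proved in Appendix~\ref{apx:main}.

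\section{Comparison with distribution-dependent uniform convergence}\label{sec:comparison}

Our penalty is centered at the origin and does not depend on $D$. This may seem to conflict with \citet[Section~4]{als2022}, who show that balls centered at the origin lead to a suboptimal rate. They consider the two quantities
\[
\Delta_{\mathrm{opt}}=F_S(\wbar)-\min_{w\in\W^1}F_S(w),\qquad \Delta_{\mathrm{gen}}=\frac{L\norm{\wbar}}{\sqrt n},
\]
and show that $\max\{\E[\Delta_{\mathrm{opt}}],\E[\Delta_{\mathrm{gen}}]\}$ is $\Theta(L/n^{1/4})$ in the worst case, under the best choice of $\eta$ and $T$. However, $\Delta_{\mathrm{opt}}$ can be negative, because $\wbar$ need not lie in $\W^1$. The sum of the two quantities can therefore be much smaller than their maximum.

\begin{claim}
If $\eta=1/(L\sqrt n)$ and $T=n$, then $\Delta_{\mathrm{opt}}+\Delta_{\mathrm{gen}}\le 13L/\sqrt n$ for every sample.
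\end{claim}

\begin{proof}
Apply Theorem~\ref{thm:ridge} with $u$ minimizing $F_S$ over $\W^1$. Since $x-x^2/34\le 17/2$ for all $x$,
\[
\Delta_{\mathrm{opt}}+\Delta_{\mathrm{gen}}\le\frac{L}{\sqrt n}\Big(4+\norm{\wbar}-\frac{\norm{\wbar}^2}{34}\Big)\le\frac{13L}{\sqrt n}.\qedhere
\]
\end{proof}

The $n^{-1/4}$ barrier thus comes from bounding the two terms separately. The distribution-dependent approach does give information that ours does not, namely where the iterates lie. \citeauthor{als2022} also prove a lower bound on the distance of the iterates from any fixed trajectory, and a high probability guarantee for clipped predictors. We neither use nor reprove these companion results.

\section{Technical Overview}\label{sec:overview}

Theorem~\ref{thm:main} follows by adding Theorem~\ref{thm:ridge} to Lemma~\ref{lem:uc}, with $\lambda$ chosen so that the penalties cancel. It remains to explain where the penalty in Theorem~\ref{thm:ridge} comes from.

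The standard analysis of GD telescopes the squared distance to a comparator $u$. It bounds
\[
2\eta T\big(F_S(\wbar)-F_S(u)\big)+\norm{w^S_T-u}^2
\]
by $\norm{u}^2+O(\eta^2L^2T)$, and then discards the second term. If we keep that term we have a quadratic penalty, but at the wrong point: the loss is evaluated at the \emph{averaged} iterate, and the penalty at the \emph{last} one. So we must rule out trajectories that go far from the origin and then return.

\paragraph{The best iterate as a comparator.}
Let $w^S_s$ be the iterate with the smallest training error. Every iterate has nonnegative regret against it, so the same telescoping shows that the distance to $w^S_s$ grows by at most $O(\eta L\sqrt T)$ over any time interval. Starting at time $0$, this says that no iterate is much farther from $w^S_s$ than the origin is. Starting at time $s$, it says that the last iterate is close to $w^S_s$. Together these give
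\[
\norm{\wbar}\le2\norm{w^S_T}+O(\eta L\sqrt T),
\]
which transfers the penalty to $\wbar$. The argument holds for each fixed sample, so it does not matter that $s$ and the subgradients depend on the data.

\appendix

\section{Main Proofs}\label{apx:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Set $\lambda=1/(34\eta T)$ and write
\[
F_D(\wbar)=\Big[F_S(\wbar)+\lambda\norm{\wbar}^2\Big]+\Big[F_D(\wbar)-F_S(\wbar)-\lambda\norm{\wbar}^2\Big].
\]
Since $\E[F_S(u)]=F_D(u)$, Theorem~\ref{thm:ridge} bounds the expectation of the first bracket by $F_D(u)+\norm{u}^2/(\eta T)+3\eta L^2$. Lemma~\ref{lem:uc} bounds the expectation of the second by $34\eta L^2T/n$. \qed

\subsection{Proof of Theorem~\ref{thm:ridge}}

We drop $S$ from the notation and set $r=\eta L\sqrt{3T}$. For any $v\in\R^d$ and $1\le t\le T$,
\begin{align*}
\norm{w_t-v}^2
&\le\norm{w_{t-1}-v}^2-2\eta\,\nabla F(w_{t-1})\cdot(w_{t-1}-v)+\eta^2L^2\\
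&\le\norm{w_{t-1}-v}^2-2\eta\big(F(w_{t-1})-F(v)\big)+\eta^2L^2 \tag{convexity}\\
&\le\norm{w_{t-1}-v}^2-2\eta\big(F(w_t)-F(v)\big)+3\eta^2L^2,
\end{align*}
where the last line uses $F(w_t)-F(w_{t-1})\le L\norm{w_t-w_{t-1}}\le\eta L^2$. Summing gives, for all $0\le a\le b\le T$,
\begin{equation}\label{eq:telescope}
\norm{w_b-v}^2+2\eta\sum_{t=a+1}^{b}\big(F(w_t)-F(v)\big)\le\norm{w_a-v}^2+r^2.
\end{equation}

First take $v=w_s$, where $s$ minimizes $F(w_s)$ over $\{1,\ldots,T\}$. The sum in Eq.~\eqref{eq:telescope} is then nonnegative. The choices $(a,b)=(0,t)$ and $(a,b)=(s,T)$ give, respectively,
\[
\norm{w_t-w_s}\le\norm{w_s}+r\quad(1\le t\le T),\qquad\text{and}\qquad\norm{w_T-w_s}\le r.
\]
By the triangle inequality,
\[
\norm{\bar w}\le\max_{1\le t\le T}\norm{w_t}\le2\norm{w_s}+r\le2\norm{w_T}+3r\le2\norm{w_T-u}+2\norm{u}+3r.
\]
Since $2^2+2^2+3^2=17$, Cauchy--Schwarz yields
\begin{equation}\label{eq:norm}
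\tfrac1{17}\norm{\bar w}^2-\norm{w_T-u}^2\le\norm{u}^2+r^2.
\end{equation}

Next take $v=u$ and $(a,b)=(0,T)$ in Eq.~\eqref{eq:telescope}. By Jensen's inequality,
\begin{equation}\label{eq:loss}
2\eta T\big(F(\bar w)-F(u)\big)+\norm{w_T-u}^2\le\norm{u}^2+r^2.
\end{equation}
Adding Eqs.~\eqref{eq:norm} and~\eqref{eq:loss} and dividing by $2\eta T$ proves the theorem. \qed

\section{Proof of Lemma~\ref{lem:uc}}\label{apx:uc}

Let $\sigma_1,\ldots,\sigma_n$ be independent uniform signs. We use the contraction lemma in the form that allows an additive term, and include its standard proof.

\begin{lemma}[\citealp{meir2003}]\label{lem:contraction}
Let $c,g_i,h_i:\R^d\to\R$ satisfy $|g_i(w)-g_i(w')|\le|h_i(w)-h_i(w')|$ for all $w,w'$ and $1\le i\le n$. Then
\[
\E_\sigma\sup_w\Big\{c(w)+\sum_{i=1}^n\sigma_ig_i(w)\Big\}\le\E_\sigma\sup_w\Big\{c(w)+\sum_{i=1}^n\sigma_ih_i(w)\Big\}.
\]
\end{lemma}

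\begin{proof}
Replace $g_i$ by $h_i$ one index at a time, conditioning on the other signs and absorbing their terms into $c$. This reduces the statement to $n=1$, where twice the left-hand side is
\[
\sup_{w,w'}\big\{c(w)+c(w')+g_1(w)-g_1(w')\big\}\le\sup_{w,w'}\big\{c(w)+c(w')+|h_1(w)-h_1(w')|\big\}.
\]
By symmetry in $w$ and $w'$ the absolute value can be removed, which leaves twice the right-hand side.
\end{proof}

Now let $S'=(z'_1,\ldots,z'_n)$ be a second sample from $D^n$, with $S$, $S'$ and $\sigma$ independent. Each supremum below is of a continuous function of $w$ and is bounded below by its value at $w=0$, so all expectations are defined. We have
\begin{align*}
&\E\sup_w\big\{F_D(w)-F_S(w)-\lambda\norm{w}^2\big\}\\
&\qquad\le\E\sup_w\big\{F_{S'}(w)-F_S(w)-\lambda\norm{w}^2\big\} \tag{Jensen}\\
&\qquad=\E\sup_w\Big\{\frac1n\sum_{i=1}^n\sigma_i\big(f(w;z_i')-f(w;z_i)\big)-\lambda\norm{w}^2\Big\} \tag{swapping $z_i$ and $z_i'$}\\
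&\qquad\le\E\sup_w\Big\{\frac2n\sum_{i=1}^n\sigma_if(w;z_i)-\lambda\norm{w}^2\Big\} \tag{splitting}\\
&\qquad\le\E\sup_w\Big\{\frac{2L}n\sum_{i=1}^n\sigma_i\,w\cdot\phi(x_i)-\lambda\norm{w}^2\Big\} \tag{Lemma~\ref{lem:contraction}}\\
&\qquad=\frac{L^2}{\lambda n^2}\,\E\Big\lVert\sum_{i=1}^n\sigma_i\phi(x_i)\Big\rVert^2
=\frac{L^2}{\lambda n^2}\sum_{i=1}^n\E\norm{\phi(x_i)}^2\le\frac{L^2}{\lambda n}.
\end{align*}
In the splitting step we take separate suprema for the terms in $S'$ and the terms in $S$, giving each half of the penalty. The two suprema have the same distribution. Lemma~\ref{lem:contraction} is applied for fixed $S$, with $c(w)=-\lambda\norm{w}^2$, $g_i(w)=\frac2nf(w;z_i)$ and $h_i(w)=\frac{2L}{n}\,w\cdot\phi(x_i)$. Its hypothesis holds because $\ell(\cdot,y_i)$ is $L$-Lipschitz. The last line uses $\sup_w\{p\cdot w-\lambda\norm{w}^2\}=\norm{p}^2/(4\lambda)$. \qed

\end{document}
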